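# Learning Bayesian networks by constrained hill climbing: A perfect map in one iteration with an optimal number of tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Constrained hill climbing (CHC) speeds up the learning of Bayesian networks by forbidding any parent whose addition has been seen to lower the score. The main theoretical result of Gámez, Mateo and Puerta (2011) states that, for a faithful distribution and a large sample, two iterations of CHC return a minimal I-map. We show that this statement is false: the number of iterations needed can grow linearly with the number $n$ of variables.

We then prove a stronger guarantee for a new constrained algorithm, which forbids parents in blocks. In one iteration it returns a minimal I-map of any distribution, and a perfect map of any faithful one. If the true network has at most $k$ parents per variable, it makes $O(nk\log n+nk^22^k)$ tests on score differences, computed from $O(nk\log n+n2^k)$ local scores, without knowing $k$. For bounded $k$ this lowers the best previous bound from order $n^2$ to $n\log n$. The number of tests is optimal up to a constant for every $1\le k\le n/2$, and so is the number of local scores when, in addition, $2^k\ge k\log n$.

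## 1 Introduction

A Bayesian network (BN) describes a joint distribution by means of a directed acyclic graph (DAG). When the DAG is learned from data on many variables, two questions arise: what can be guaranteed about the output, and how many statistics must be computed to obtain it. Both have been studied in the two usual approaches to the problem. Below, $n$ is the number of variables and $k$ bounds the number of parents in the true network.

- *Score+search methods.* Under faithfulness, greedy equivalence search finds a perfect map in the large-sample limit (Chickering, 2002). Its selective version does so with $n^{O(k)}$ score evaluations (Chickering and Meek, 2015).
- *Constraint-based methods.* MARVEL finds a perfect map with $O(n^2+nk^22^k)$ independence tests, and $\Omega(n^2+nk2^k)$ tests between pairs of variables are necessary (Mokhtarian et al, 2021, 2025). To our knowledge this is the best earlier upper bound in terms of $n$ and $k$. Franquesa Monés et al (2026) obtain the incomparable bound $n^{O(s)}$, where $s$ is the size of the largest undirected clique of the essential graph.

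Hill climbing is often accelerated by restricting the candidate parents in a separate stage (Friedman et al, 1999; Tsamardinos et al, 2006). The CHC algorithm of Gámez et al (2011) restricts them during the search itself. Proposition 6 of that paper asserts that two iterations of CHC return a minimal I-map. A later one-iteration variant releases some forbidden parents as arcs are added, again with a minimal I-map as its goal (Gámez et al, 2012).

We first show that no constant number of iterations of CHC guarantees an I-map. We then present *block constrained hill climbing* (BCHC), which needs one iteration, returns a perfect map under faithfulness, and still returns a minimal I-map without it. Its cost has no quadratic term, because a single score difference can forbid a whole block of parents. Finally, we prove lower bounds that show its number of tests to be optimal.

Several ingredients come from earlier work. Eliminating variables one at a time, smallest Markov boundary first, is the scheme of MARVEL, and Squires et al (2020) also search for sinks through moral graphs. Conditioning on all remaining variables is the method of Pellet and Elisseeff (2008). Halving blocks is standard in group testing and in learning hidden graphs (Du and Hwang, 2000; Angluin and Chen, 2008). Using it to learn the whole moral graph would give a term $nk^2\log n$. We reach the optimal $nk\log n$ by delaying the splitting of blocks, and we confine the exponential work to the families of the true network.

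Sections 2 to 4 give the background on BNs, local search and scoring metrics. Section 5 presents the counterexample, Section 6 the new algorithm and the main result, and Section 7 the lower bounds. Section 8 concludes, and two longer proofs are left to the appendices.

## 2 Preliminaries

Let $V$ be a set of $n\ge2$ variables, each with finitely many states and at least two. We write $I_p(X,T|S)$ when $X$ is independent of $T$ given $S$ in the distribution $p$. The corresponding mutual information, in bits, is $MI(X;T|S)$. A statement about two single variables is *elementary*. Braces around singletons are often omitted.

In a DAG, $Pa(X)$ is the set of parents of $X$ and $X\cup Pa(X)$ is its *family*. A *sink* is a variable without children. A set $W$ is *ancestral* if it contains the parents of its members, and $G[W]$ is the subgraph of $G$ induced by $W$.

**Definition 1** A DAG is an *I-map* of $p$ if all its d-separations are independences of $p$. It is *minimal* if deleting any arc destroys this property. It is a *perfect map* if its d-separations are exactly the independences of $p$, and $p$ is then *faithful* to it. DAGs with the same d-separations are *equivalent*.

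**Definition 2** Two variables are *moral neighbors* if they are adjacent or have a common child. An arc $X\to Y$ is *covered* if $Pa(Y)=Pa(X)\cup X$.

We use the decomposition, weak union and contraction rules of independence, and the following known facts.

- **(F1)** Fix any topological order of a DAG. The DAG is an I-map if and only if each variable is independent of its other predecessors given its parents (Pearl, 1988).
- **(F2)** Let $G$ be a perfect map of $p$ and let $W$ be ancestral. Then $G[W]$ is a perfect map of the marginal on $W$. For $X\in W$ and $T\subseteq W\setminus X$, we have $I_p(X,T|W\setminus(T\cup X))$ if and only if $T$ contains no moral neighbor of $X$ in $G[W]$ (Lauritzen et al, 1990).
- **(F3)** Reversing a covered arc gives an equivalent DAG (Chickering, 1995).
- **(F4)** For any DAG and state spaces, almost every choice of conditional probability tables gives a faithful distribution (Meek, 1995).

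## 3 Local search with forbidden parents

Let $D$ consist of $m$ independent samples from $p$, and let
$$f(G:D)=\sum_{X\in V}f_D(X,Pa_G(X))$$
be a decomposable metric. For disjoint $S,T\subseteq V\setminus X$ with $T\neq\emptyset$, put
$$\Delta(X,T|S)=f_D(X,S\cup T)-f_D(X,S).$$
Adding $Y\to X$ changes the score by $\Delta(X,Y|Pa(X))$. Deleting that arc changes it by $-\Delta(X,Y|Pa(X)\setminus Y)$. A reversal is a deletion followed by the opposite addition.

An iteration of CHC starts with no forbidden parents. At each step it scores all deletions, all acyclic reversals, and all acyclic additions that are not forbidden. If an addition has a negative difference, both orientations of that edge are forbidden for the rest of the iteration. Scoring a deletion or a reversal can also forbid a pair, but only a currently adjacent one. The best move is applied if its difference is positive, and otherwise the iteration ends. The next iteration starts from the resulting DAG, and 2iCHC consists of two iterations.

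We measure cost in two ways.

**Definition 3** An *evaluation* is the computation of one local score $f_D(X,S)$. A *test* is the inspection of the sign of one difference $\Delta(X,T|S)$. Results are cached, so repetitions are not counted.

## 4 Large-sample properties of the metric

**Definition 4** (Chickering, 2002) A metric is *score equivalent* if equivalent DAGs have equal scores. It is *consistent* for $p$ if, with probability tending to one as $m$ grows:

1. every I-map of $p$ scores higher than every DAG that is not an I-map;
2. of two I-maps with different numbers of parameters, the one with fewer scores higher.

BDeu and BIC are the standard examples. From now on $f$ has both properties, and we call $D$ *large* if conditions 1 and 2 hold for it. Chickering's argument for local consistency applies equally to a block of arcs.

**Proposition 1** *If $D$ is large, then $\Delta(X,T|S)<0$ when $I_p(X,T|S)$ holds, and $\Delta(X,T|S)>0$ otherwise.*

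*Proof* Take a complete DAG whose order begins with $S\cup T$ followed by $X$. It is an I-map. Deleting the arcs from $T$ to $X$ changes its score by $-\Delta(X,T|S)$ and reduces the number of parameters. By (F1), the result is an I-map exactly when $I_p(X,T|S)$. □

Score equivalence lets many tests share a few evaluations. For $S=\{Y_1,\dots,Y_j\}$, let $g(S)=\sum_i f_D(Y_i,\{Y_1,\dots,Y_{i-1}\})$. Complete DAGs on $S$ are equivalent, so the enumeration does not matter. Hence
$$\Delta(X,Y|S)=g(S\cup X\cup Y)-g(S\cup X)-g(S\cup Y)+g(S). \tag{1}$$
Each $g(S)$ costs one evaluation once $g$ is known on the proper subsets of $S$.

We also use the standard fact that, for BDeu or BIC with logarithms in base 2 and a strictly positive $p$,
$$\Delta(X,T|S)/m\longrightarrow MI(X;T|S)\quad\text{in probability}. \tag{2}$$

## 5 Do two iterations of CHC return an I-map?

The two orientations of a new edge can have equal scores, and the description of CHC leaves such ties open. We assume that a tied edge is directed according to a fixed list of the variables.

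**Proposition 2** *For every $r\ge3$ there is a strictly positive faithful distribution on a list of $3r+2$ variables with the following property. Start from the empty graph and use BDeu or BIC. With probability tending to one, none of the first $r-2$ iterations of CHC returns an I-map.*

Taking $r=4$ refutes Proposition 6 of Gámez et al (2011) on 14 variables. The proof depends on only $r+1$ ties, so breaking ties by a fair coin still leaves a failure probability bounded away from zero.

The argument given for 2iCHC assumes that the parent which makes two variables dependent is already present when the second iteration begins. But that parent may arrive during the second iteration, after the pair has been forbidden again. In Appendix A we force CHC into an order in which one variable needs a long chain of colliders as parents, and each iteration finds only one of them. Borboudakis and Tsamardinos (2019) describe a similar link between restarts and collider paths in feature selection. Here we must also control the orientation, reversal and deletion of arcs.

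## 6 BCHC: block constrained hill climbing

### 6.1 The algorithm

Let $h=\lceil\log_2n\rceil$. By repeated halving, fix partitions $\Pi_0,\dots,\Pi_h$ of $V$ such that $\Pi_0=\{V\}$, the blocks of $\Pi_h$ are singletons, and each block of $\Pi_\ell$ is the union of at most two blocks of $\Pi_{\ell+1}$.

The algorithm keeps a set $W$ of *open* variables, whose parents are still undecided. Each open $X$ has a level $\ell(X)$ and a list $\mathcal B(X)\subseteq\Pi_{\ell(X)}$. Its *allowed parents* $AP(X)$ are the members of $W\setminus X$ that lie in a listed block. All other variables are forbidden parents of $X$. There are three procedures.

**Restrict$(X)$.** For each $B\in\mathcal B(X)$, let $T=(B\cap W)\setminus X$. Remove $B$ from the list if $T=\emptyset$ or $\Delta(X,T|W\setminus(T\cup X))<0$.

**Check$(X)$.** Let $F=AP(X)\cup X$. Using (1), test the elementary differences $\Delta(U,U'|S)$ for which
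$$X\in\{U,U'\}\cup S\subseteq F .$$
Begin with the *full* tests, those with $\{U,U'\}\cup S=F$. Fail at the first negative difference, and succeed if there is none.

**Close$(X)$.**

1. For each $Y\in AP(X)$ in turn, add $Y\to X$ if this increases the score.
2. Let $R=W\setminus(Pa(X)\cup X)$. If $R\ne\emptyset$ and $\Delta(X,R|Pa(X))>0$, add all arcs from $R$ to $X$ in one move.
3. For each $Y\in Pa(X)$ in turn, delete $Y\to X$ if this increases the score.
4. Remove $X$ from $W$, and call Restrict$(Y)$ for each $Y\in Pa(X)$.

Steps 2 and 3 of Close are a safeguard for unfaithful distributions. Under faithfulness they never change the graph.

**Algorithm 1:** Block constrained hill climbing (BCHC)

```
Input:  a dataset D over V
Output: a DAG G

1  G ← empty graph;  W ← V;  κ ← 0
2  for each X:  ℓ(X) ← 0;  𝓑(X) ← {V};  Restrict(X)
3  while W ≠ ∅ do
4     if some X in W has |𝓑(X)| ≤ κ and ℓ(X) < h then
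         ℓ(X) ← ℓ(X) + 1
         replace each block of 𝓑(X) by its parts at level ℓ(X)
         Restrict(X)
5     else if some X in W with |𝓑(X)| ≤ κ has (κ = n or Check(X)) then
         Close(X)
6     else κ ← κ + 1
7  return G
```

Line 4 splits the blocks of a variable only when few of them survive. A variable with many moral neighbors waits until enough of them disappear, so these may never need to be identified individually.

*Example 1* Let the true graph be $A\to B\leftarrow C\leftarrow D$. At $\kappa=1$ we obtain $AP(D)=\{C\}$. The check succeeds and $C\to D$ is added. At $\kappa=2$ the checks of $A$ and $C$ fail, because $I_p(A,C|\emptyset)$. That statement does not involve $B$, whose check succeeds, and $A\to B$ and $C\to B$ are added. The lists of $A$ and $C$ then become empty. The output $A\to B\leftarrow C\to D$ is equivalent to the true graph.

### 6.2 What does BCHC return?

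**Proposition 3** *For any distribution $p$ and any large dataset, BCHC terminates, every move increases the score, and the output is a **minimal I-map** of $p$.*

*Proof* Each pass through the loop raises a level, closes a variable or raises $\kappa$. When $\kappa=n$, line 4 or line 5 applies, so the algorithm terminates. Moves are made only when they increase the score. The reverse of the closing order is a topological order, in which the predecessors of $X$ are the members of $W\setminus X$ at the time $X$ is closed.

After step 2 of Close, Proposition 1 shows that $X$ is independent of its other predecessors given its parents. By contraction, step 3 preserves this. The output is therefore an I-map by (F1).

Suppose that deleting $Y\to X$ leaves an I-map. Then $X$ is independent of all its other predecessors given $Pa(X)\setminus Y$. Let $S\supseteq Pa(X)$ be the parent set when step 3 examined $Y$. Weak union and decomposition give $I_p(X,Y|S\setminus Y)$, so the arc would have been deleted. □

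The next result explains the procedure Check.

**Proposition 4** *Let $D$ be large, $G'$ a perfect map of $p$, and $W$ ancestral in $G'$. Suppose that $AP(X)$ is the set of moral neighbors of $X$ in $G'[W]$, and let $F=AP(X)\cup X$.*

*(a) If all full tests are positive, then $F$ is a family of $G'$.*

*(b) If $X$ is a sink of $G'[W]$, then Check$(X)$ succeeds.*

*(c) If Check$(X)$ succeeds, then reversals of covered arcs inside $W$ make $X$ a sink of $G'[W]$ with parents $AP(X)$.*

*Proof* We work in $G'[W]$ with a fixed topological order. Let $F_U$ be the set of members of $F$ that precede $U$. If $U$ is $X$ or a child of $X$, then $Pa(U)\subseteq F_U$.

(a) Let $Z$ be the last member of $F$. A parent of $X$ precedes $X$, and a parent of a child of $X$ precedes that child. So $Z$ is $X$ or a child of $X$, and $Pa(Z)\subseteq F\setminus Z$. If some $U\in F\setminus Z$ were not a parent of $Z$, then (F1) would give $I_p(Z,U|F\setminus\{Z,U\})$, a negative full test. Hence $F$ is the family of $Z$.

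(b) Here $AP(X)=Pa(X)$. If $X\in\{U,U'\}$, the two variables are adjacent. If $X\in S$, the path $U\to X\leftarrow U'$ is active. Every test is therefore positive.

(c) First, every $U\in F$ that follows $X$ is a child of $X$. Otherwise, consider the subgraph induced by $U$ and its predecessors. In it $U$ is a sink not adjacent to $X$, so all moral neighbors of $X$ lie in $F_U\setminus X$. Then (F2) and decomposition give $I_p(X,U|F_U\setminus X)$, and the check fails.

Second, if $U$ is $X$ or a child of $X$, then $Pa(U)=F_U$. Otherwise $I_p(U,U'|Pa(U))$ holds for some $U'\in F_U\setminus Pa(U)$. This statement involves $X$, so again the check fails.

Now reverse the arcs from $X$ to its children $Z_1,Z_2,\dots$, in topological order. When $X\to Z_i$ is reached, the parents of $X$ are $F_{Z_i}\setminus X$ and those of $Z_i$ are $F_{Z_i}$. The arc is thus covered in $G'[W]$, and also in $G'$ because $W$ is ancestral. At the end $X$ is a sink with parents $F\setminus X$. □

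We can now state the main result.

**Proposition 5** *Let $p$ be faithful to a DAG $G^*$ with $e$ arcs and at most $k\ge1$ parents per variable, and put $N=\sum_X2^{|Pa_{G^*}(X)|}$. On a large dataset:*

1. *BCHC returns a **perfect map** of $p$.*
2. *It makes exactly $e$ moves, each the addition of one allowed arc, and never releases a forbidden parent.*
3. *It makes $O(nk\log n+k^2N)$ tests and at most $2N+O(nk\log n+nk^3)$ evaluations.*

*In particular, it makes $O(nk\log n+nk^22^k)$ tests and $O(nk\log n+n2^k)$ evaluations. All the constants are absolute.*

*Proof* We show that at the start of each pass through the loop there is a DAG $G'$ such that:

- (i) $G'$ is obtained from $G^*$ by reversing covered arcs, and so is a perfect map by (F3);
- (ii) $W$ is ancestral in $G'$, and each closed variable has the same parents in $G$ and $G'$;
- (iii) for each open $X$, the list $\mathcal B(X)$ consists of the blocks of $\Pi_{\ell(X)}$ that contain a moral neighbor of $X$ in $G'[W]$.

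By (F2) and Proposition 1, Restrict$(X)$ keeps exactly those listed blocks that contain a moral neighbor of $X$. So the invariant holds after line 2 with $G'=G^*$, and line 4 preserves it.

Reversing a covered arc $X\to Y$ with $Pa(X)=S$ replaces the families $S\cup X$ and $S\cup X\cup Y$ by $S\cup Y$ and $S\cup X\cup Y$. Thus $G'$ has $e$ arcs, and every family of $G'$ is contained in a family of $G^*$.

It follows that $\kappa$ never exceeds $k$, where we may assume $k<n$. Indeed, a sink $X$ of $G'[W]$ has at most $k$ moral neighbors, so $|\mathcal B(X)|\le k$. When $\kappa=k$, either line 4 applies to $X$, or $\ell(X)=h$ and Check$(X)$ succeeds by Proposition 4(b).

Suppose that line 5 closes $X$. Then $\ell(X)=h$, so $AP(X)$ is the set of its moral neighbors. Since $\kappa<n$, its check has succeeded. Modify $G'$ as in Proposition 4(c). By (F2) this does not change the moral neighbors within $W$. Every $Y\in AP(X)$ is now a parent of $X$ in a perfect map, so it depends on $X$ given any set. Step 1 of Close therefore adds all these arcs, step 2 adds nothing, and step 3 deletes nothing.

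Removing the sink $X$ leaves $W$ ancestral. It creates no new pair of moral neighbors and destroys only pairs inside the family of $X$. So step 4 restores (iii). At termination $G=G'$, which proves parts 1 and 2.

For part 3, note that a list never has more than $2k$ blocks, since it is split only when it has at most $\kappa\le k$. Line 2 makes $n$ tests. Line 4 is executed $h$ times per variable and makes at most $2nkh$ tests in total. The calls to Close make at most $n+(2k+2)e$ tests. Each of these tests needs at most two evaluations.

It remains to count the cost of Check. It is called only at level $h$ and with $|F|\le k+1$. At that level $AP(X)$ changes only when a variable is closed with $X$ among its parents. So at most $n+e$ different pairs $(X,F)$ are checked, and their full tests cost $O(k^2(n+e))$ tests and evaluations. Here a full test can be computed directly from two local scores.

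By Proposition 4(a), any further test lies inside a family of $G'$, and hence inside a family of $G^*$. A family with $d$ parents contains $\binom{d+1}2 2^{d-1}$ elementary statements, so there are at most $k^2N$ such tests. By (1), they require only the values of $g$ on subsets of families of $G^*$, which cost at most $2N$ evaluations.

The stated bounds follow from $e\le nk$, $n+e\le N\le n2^k$ and $k^3=O(2^k)$. □

A perfect map is a global maximum of the score in the large-sample limit (Chickering, 2002), so no search from another starting graph can end higher. Also, $N$ is at most the number of free parameters of the true network. Taking $k$ as small as possible, we have $k\le\log_2N$ and $n\le N$. The number of evaluations is therefore $O(N+n\log^3N)$, nearly linear in the size of the model being learned.

## 7 Can the cost be reduced?

In this section a *learner* is an adaptive, possibly randomized algorithm that may know $k$. For every distribution faithful to a DAG with at most $k$ parents per variable, it must output a perfect map with probability at least $2/3$.

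We use one observation repeatedly. Suppose that $p$ and $p'$ are faithful to two such DAGs which are not equivalent. Run a learner on both with the same random choices. The runs coincide until a question receives different answers. Hence

$$\text{the run on } p \text{ asks such a question with probability at least } 1/3. \tag{3}$$

Hiding a missing arc inside a clique is a known way to obtain lower bounds (Mokhtarian et al, 2021; Zhang et al, 2024). We use overlapping cliques and allow tests on blocks.

**Proposition 6** *Let $1\le k\le n/2$. A learner whose access to the data consists of tests, answered as in Proposition 1, needs $\Omega(nk\log n+nk^22^k)$ tests in the worst case.*

*Proof* By (F4), every DAG has a faithful distribution on binary variables. Let the learner make at most $q$ tests.

Take $\lceil n/2\rceil$ variables without parents, and give each other variable $k$ parents among them. This yields at least $(n/2k)^{k\lfloor n/2\rfloor}$ DAGs with different adjacencies. For fixed random choices the learner has at most $2^q$ outputs, and for some choice it is correct on two thirds of these DAGs. So
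$$q\ge k\lfloor n/2\rfloor\log_2(n/2k)-1. \tag{4}$$
This settles the case $k=1$.

For $k\ge2$, split $V$ into a set $K$ of size $k$ and its complement $R$. Let $G_0$ be complete on $K$, with $Pa(v)=K$ for every $v\in R$. Choose a pair $\{u,w\}\subseteq K$, a variable $v\in R$ and a set $S_0\subseteq K\setminus\{u,w\}$, and put $S=S_0\cup v$. Define $G_1$ by ordering $K\cup v$ as $S,u,w$ followed by the rest, and including all forward arcs except $u\to w$. The other members of $R$ keep the parents $K$. Both DAGs have at most $k$ parents per variable.

In either DAG, two members of $R$ are d-separated by $Z$ exactly when $K\subseteq Z$. This is because one of them is a sink with parents $K$, and any member of $K\setminus Z$ gives an active path of length two. The only other non-adjacent pair is $\{u,w\}$ in $G_1$. The members of $S$ are common parents of this pair, and all remaining variables are common children. So the elementary d-separations of $G_1$ are those of $G_0$ together with the single statement $(u,w|S)$.

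A test on a block $T=\{Y_1,\dots,Y_t\}$ with $t\ge2$ cannot distinguish the two DAGs. For any enumeration of $T$, the statement $(X,T|Z)$ is the conjunction of the statements $(X,Y_i|Z\cup\{Y_1,\dots,Y_{i-1}\})$. If it held in $G_1$ but not in $G_0$, every enumeration would produce $(u,w|S)$. But an enumeration and its reverse produce no common statement.

Thus each test distinguishes $G_0$ from at most one of the choices of $G_1$. By (3),
$$q\ge\tfrac13(n-k)\tbinom k2 2^{k-2}. \tag{5}$$
Since $k\log_2n=k\log_2(n/2k)+O(k^22^k)$, the bounds (4) and (5) give the result. □

A learner could also exploit the numerical values of the scores. After division by $m$, a local BDeu or BIC score tends to $-H_p(X|S)$, where $H_p$ denotes entropy. Even exact access to these limits does not remove the exponential term.

**Proposition 7** *Let $3\le k<n$. A learner that knows the state spaces and asks for exact values $H_p(X|S)$ needs at least $(n-k)2^k/48$ of them in the worst case.*

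The proof is in Appendix B. For $3\le k\le n/2$, the number of evaluations made by BCHC is thus within a factor $O(1+k2^{-k}\log n)$ of the optimum in this model.

BCHC scores some very large families, and large families cannot be avoided at this cost. Compare independent fair bits with the distribution in which just one pair of them is correlated. The entropies differ only on sets containing that pair. By (3), a learner restricted to families with at most $b$ parents needs at least $n(n-1)/(3b(b+1))$ values.

## 8 Conclusions

Two iterations of CHC do not guarantee an I-map, and neither does any constant number. Progressive restriction of the neighborhood can nevertheless give a stronger guarantee than the one originally claimed. By forbidding parents in blocks, a single ascent from the empty graph reaches a perfect map of a faithful distribution. Its worst-case number of tests, $\Theta(nk\log n+nk^22^k)$, is optimal.

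These are large-sample results, and we report no experiments. Tests on large families may need very large samples, so we do not claim that BCHC outperforms CHC on datasets of moderate size. Two questions remain open: the best cost for a given limit on family size, and whether numerical score values can remove the factor $\log n$ when $k$ is small.

## A Proof of Proposition 2

### A.1 The distribution

The variables are $E_1,\dots,E_{r+1}$, $C_1,\dots,C_{r+1}$ and $L_1,\dots,L_r$. They are listed so that a tie between $E_j\to C_j$ and $C_j\to E_j$ favors the former. The true graph $G^*$ has the arcs
$$L_i\to C_i,\qquad L_i\to C_{i+1},\qquad L_i\to C_{r+1},\qquad C_j\to E_j$$
for $i\le r$ and $j\le r+1$. We call $C_j$ and $E_j$ *twins*.

We first define a distribution $p_0$ in which every variable is a tuple of bits. Each variable has one *base bit*. The base bits of the $L_i$ and $C_j$ follow a distribution faithful to the subgraph on these variables, and the base bit of $E_j$ equals that of $C_j$. The other coordinates are copies of *shared bits*, which are fair, mutually independent and independent of the base bits.

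| For each | Number of shared bits | Held by |
|---|---|---|
| $j\le r+1$ | 20 | $C_j,E_j$ |
| arc $L_i\to C_j$ | 6 | $L_i,C_j$ |
| arc $L_i\to C_j$ | 6 | $L_i,C_j,E_j$ |
| $j\le r$ | 2 | $L_j,C_j,C_{j+1},E_{j+1}$ |
| $j\le r$ | 2 | $L_j,C_j,E_j,C_{j+1},E_{j+1}$ |

Each shared bit can be generated at one holder and copied along arcs, so $p_0$ factorizes according to $G^*$. Under $p_0$, the value $MI(X;Y|S)$ is the number of shared bits held by $X$ and $Y$ and by no member of $S$, plus a term in $[0,1]$ from the base bits.

Choose $0<\eta<1/4$ such that $2\eta$ is below every nonzero conditional mutual information of $p_0$. By (F4) and continuity, there is a strictly positive $p$, faithful to $G^*$, whose conditional mutual informations are all within $\eta$ of those of $p_0$. The data are drawn from $p$.

The *gain* of a move is the limit of its score difference divided by $m$, as given by (2). There are finitely many graphs and moves. So with probability tending to one, $D$ is large and every strict inequality between gains, or between a gain and zero, holds for the actual differences. We work on this event.

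The numerical gains below are computed under $p_0$. Each comparison between them has a margin of at least 1 and involves at most three mutual informations, so it also holds under $p$.

### A.2 Three observations

**(O1)** Let $i<j$, $X\in\{C_j,E_j\}$ and $S\subseteq\{C_1,\dots,C_{j-1},E_j\}\setminus\{C_i,X\}$. Then $X$ and $C_i$ are dependent given $S$ if and only if
$$j=r+1\quad\text{or}\quad\{C_{i+1},\dots,C_{j-1}\}\subseteq S.$$
The same criterion holds for $X$ and $E_i$ given $S$, and for $X$ and $C_i$ given $S\cup E_i$.

Indeed, for $j=r+1$ the path $C_i\leftarrow L_i\to C_{r+1}$ is active. For $j\le r$, every path through $C_{r+1}$ is blocked there. The only other path has the colliders $C_{i+1},\dots,C_{j-1}$.

**(O2)** Suppose that the current graph has $Pa(E_j)=P$ and $Pa(C_j)=Q\cup E_j$, with $Q\subseteq P$. If $P=Q$, reversing $E_j\to C_j$ has difference exactly zero, by (F3) and score equivalence. In general, since $E_j$ is independent of everything else given $C_j$, the gain of this reversal under $p$ is
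$$MI(E_j;C_j|P)-MI(E_j;C_j|Q)=-MI(E_j;P\setminus Q|Q)\le0 .$$

**(O3)** Variables adjacent in $G^*$ are dependent given any set. An arc between them is never deleted, and the pair is never forbidden before it is joined.

### A.3 The first moves

Deletions never have positive gain. We show that the first iteration begins with three stages.

*Stage 1: all arcs $E_j\to C_j$ are added.* Joining two twins gains at least 20. Any other pair shares at most 16 bits, so any other addition gains at most 17. Reversals have difference zero. The two orientations of a twin edge tie, and $E_j\to C_j$ is chosen.

*Stage 2: the arc $C_j\to L_i$ is added for every arc $L_i\to C_j$ of $G^*$.* A missing arc of this kind gains at least 12. An addition between $L_i$ and $E_j$ gains at most 11. An addition $L_i\to C_j$ gains at most 9, because $E_j$ is a parent of $C_j$. All other additions gain at most 5. Reversing some $C_j\to L_i$ gains at most $9-12$, and (O2) covers the twin arcs.

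*Stage 3: all arcs $C_j\to E_{j+1}$ are added.* A missing arc of this kind creates no cycle and gains at least 4. Until it is added, $E_{j+1}$ has no parent and $C_j$ has no parent other than $E_j$. Both orientations have therefore always had positive differences, and the pair is not forbidden. The competing moves gain less:

- Any other addition among the $C$ and $E$ variables gains at most 3.
- An addition into $L_i$ gains at most 1, because the parents of $L_i$ hold all its shared bits.
- An addition from $L_i$ into $C_j$ or $E_j$ either creates a cycle or joins variables with no shared bit.
- Reversing $C_j\to E_{j+1}$ gains at most $3-4$, and the other reversals are bounded as before.

### A.4 The remaining moves

For $j\le r$ and $t\ge0$, let $K_{j,t}=\{C_i:\max(1,j-t)\le i<j\}$. Let $K_{r+1,0}=\emptyset$, and let $K_{r+1,t}=\{C_1,\dots,C_r\}$ for $t\ge1$. We claim that, from the end of Stage 3 onwards, the following hold during iteration $t$.

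- **(I1)** The graph contains the path $E_1\to C_1\to E_2\to\dots\to E_{r+1}\to C_{r+1}$ and all arcs $C_{r+1}\to L_i$. It contains no arc $E_{r+1}\to L_i$.
- **(I2)** $Pa(E_j)=P_j$ and $Pa(C_j)=Q_j\cup E_j$, where $K_{j,t-1}\subseteq Q_j\subseteq P_j\subseteq K_{j,t}$.

We also claim that iteration $t$ ends with $P_j=Q_j=K_{j,t}$ for all $j$. Conditions (I1) and (I2) hold after Stage 3, and we proceed by induction over iterations and moves. Below, $i<j$ and $X\in\{C_j,E_j\}$ whenever $X$ appears.

*Forbidden pairs.* Suppose $C_i\notin K_{j,t}$. At the first step of iteration $t$, the collider $C_{j-t}$ is not a parent of $X$. The additions $C_i\to X$ and $E_i\to X$ are acyclic, and they have negative differences by (O1). Both are therefore forbidden throughout the iteration.

Suppose instead that $C_i\in K_{j,t}\setminus Pa(X)$. By (O1), adding $C_i\to X$ has had a positive difference throughout the iteration. The opposite addition creates a cycle once (I1) holds. Before that we have $t=1$ and $Pa(C_i)\subseteq\{E_i\}$, and $C_i$ and $C_j$ have a common parent in $G^*$, so this addition has a positive difference too. Hence $C_i\to X$ is an available improving move.

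*Deletions.* By (O1) and (O3), no arc among the $C$ and $E$ variables is deleted, and neither is any $C_{r+1}\to L_i$.

*Reversals.* Consider an arc whose tail is a $C$ or $E$ variable. If it is not required by (I1), it runs parallel to a longer directed path and cannot be reversed. The required arcs are not reversed either:

- For $C_j\to E_{j+1}$ the gain is at most $3-4$.
- For $C_{r+1}\to L_i$ it is at most $9-12$, since $E_{r+1}$ is a parent of $C_{r+1}$ but not of $L_i$.
- For $E_j\to C_j$ the difference is zero if $P_j=Q_j$. Otherwise the gain is strictly negative, by (O2) and (O1).

Reversals between $L$ variables do not affect the claim.

*Additions.* The addition $E_{r+1}\to L_i$ has a negative difference, because $C_{r+1}$ is a parent of $L_i$. Other additions into an $L$ variable do not affect the claim. In view of acyclicity and the forbidden pairs, only $E_i\to X$ and $C_i\to X$ with $C_i\in K_{j,t}$ remain. Write $S=Pa(X)$.

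The arc $E_i\to X$ is never chosen. If $C_i\in S$, its difference is negative. Otherwise $C_i\to X$ is available, and under $p$
$$MI(X;C_i|S)=MI(X;E_i|S)+MI(X;C_i|S\cup E_i),$$
where the last term is positive by (O1).

The arc $C_i\to C_j$ is never chosen while $C_i\notin P_j$. Under $p_0$ its gain is zero, because $E_j$ holds the base bit of $C_j$ and every bit that $C_j$ shares with $C_i$. The available arc $C_i\to E_j$ has positive gain under $p_0$, because the base bits of $C_i$ and $C_j$ are dependent given those of $P_j$. By the choice of $\eta$, it has the larger gain under $p$ as well.

Every move therefore preserves (I1) and (I2). An improving addition is available until $P_j=Q_j=K_{j,t}$ for all $j$, so the iteration ends in that state. This proves the claim.

Finally, let $1\le t\le r-2$. After iteration $t$ the parents of $E_r$ are $C_{r-t},\dots,C_{r-1}$. The variable $C_{r-t-1}$ is an ancestor of $E_r$, and by (O1) it depends on $E_r$ given these parents. By (F1), the graph is not an I-map. □

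## B Proof of Proposition 7

We use $K$, $R$, $G_0$ and $G_1$ from the proof of Proposition 6, and fix distinct $u,w,x\in K$. We construct a distribution $p$ faithful to $G_0$, together with many alternatives whose entropies differ from those of $p$ on a single set.

Each variable is a tuple of coordinates from the following mutually independent components. Entropies and mutual informations add over components.

1. Each pair adjacent in $G_0$, except $\{u,w\}$, shares a fair bit. So does each triple $\{y,v,v'\}$ with $y\in K$ and distinct $v,v'\in R$.
2. For each ordered pair of distinct $v,v'\in R$, take independent fair bits $a,b,c$. Give $a$ to $u$, $b$ to $w$, $c$ to both $x$ and $v'$, and $a\oplus b\oplus c$ to $v$.
3. Let $\mathbb F$ be a finite field with more than $2^n$ elements. For each $j=1,\dots,k$, take $\xi_j$ uniform on $\mathbb F^j$ and give each variable $Y$ the value $\lambda_{j,Y}\cdot\xi_j$. Choose the vectors $\lambda_{j,Y}\in\mathbb F^j$ so that any $j$ of them are linearly independent.

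In component $j$ of the third kind, the entropy of a set $Z$ is the rank of its vectors, $\min(|Z|,j)$, times $\log_2|\mathbb F|$. This component therefore contributes to $MI(u;w|Z)$ exactly when $|Z|=j-1$.

To verify faithfulness it is enough to consider elementary statements, since every other statement is a conjunction of them. The members of $R$ are functions of $K$, so two of them are independent given any $Z\supseteq K$. The first kind of component makes them dependent given any other set. It also makes every adjacent pair other than $\{u,w\}$ dependent given any set.

For $u$ and $w$, the third kind gives dependence when $|Z|\le k-1$. A larger $Z$ contains two members of $R$. These reveal $a\oplus b$ in a component of the second kind, which again gives dependence. So $p$ is faithful to $G_0$.

Now choose $v\in R$ and $S_0\subseteq K\setminus\{u,w,x\}$. Put $S=S_0\cup v$, $T=S\cup u$ and $j=|T|$, so that $2\le j\le k-1$. Define $p'$ by changing only the vectors of component $j$ of the third kind. Give the members of $T$ a set of $j-1$ independent vectors and their sum. Choose the remaining vectors one at a time, outside every subspace spanned by at most $j-1$ earlier ones. This is possible because there are fewer than $|\mathbb F|$ such subspaces.

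The set $T$ now has rank $j-1$, and every other set $Z$ still has rank $\min(|Z|,j)$. In matroid terms, $T$ has become a circuit-hyperplane (Oxley, 2011). Thus $p$ and $p'$ have the same state spaces and the same entropy on every set except $T$.

The members of $R$ are still functions of $K$, and the first kind of component is unchanged. So no elementary statement about a pair other than $\{u,w\}$ changes. Moreover, $MI(u;w|Z)$ involves the entropy of $T$ only when $Z=S$. For $Z=S$, every component now contributes zero:

- The modified component contributes $\big((j-1)+j-j-(j-1)\big)\log_2|\mathbb F|=0$.
- The other components of the third kind contribute zero because $|S|=j-1$.
- No bit of the first kind is held by both $u$ and $w$.
- The set $S$ omits $x$ and contains only one member of $R$. In a component of the second kind it reveals at most one of $c$ and $a\oplus b\oplus c$, and each is independent of $(a,b)$.

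Hence $p'$ has exactly one more elementary independence than $p$, namely $(u,w|S)$. It is therefore faithful to the corresponding $G_1$.

There are $(n-k)2^{k-3}$ such alternatives, all with different sets $T$. A conditional entropy is the difference of the entropies of two sets, so it distinguishes $p$ from at most two alternatives. By (3), the expected number of values requested on $p$ is at least $(n-k)2^{k-3}/6=(n-k)2^k/48$. □
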